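# How the (1+1) ES using isotropic mutations escapes from the gentlest descent

Claude

*Autonomous unpublished manuscript*

**Abstract**

On an ill-conditioned positive definite quadratic form $f(x)=x^\top Qx$ in $\mathbb R^n$, the (1+1) evolution strategy (ES) can be trapped near the eigenspace of the smallest eigenvalue, the gentlest descent. We ask how long it stays there and how likely it is to take a shortcut. We consider Gaussian mutations, the $\frac15$-rule with observation phases of $n$ steps, and runs that start near the gentlest descent with a mutation strength of order $\sqrt f/\operatorname{tr}Q$.

Let the smallest eigenvalue be 1, let the condition number be $o(n^2)$, and let $R:=\operatorname{tr}Q^{1/2}=\omega(n\ln^2n)$. Fix $\varphi\in(0,\pi/2)$. For $n\ln^2n\le N=o(\operatorname{tr}Q)$, the probability that $N$ steps reduce $f$ to a $\cos^2\varphi$-fraction is
$$\exp\bigl(-(\varphi/2+o(1))\,R\bigr).$$
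If, in addition, all eigenvalues other than 1 tend to infinity, then with high probability it takes $\exp((\varphi/2+o(1))R)$ steps until the search point makes the angle $\varphi$ with the gentlest descent, measured in the inner product given by $Q$.

For the form with $n/2$ eigenvalues $\xi$ and $n/2$ eigenvalues 1, both exponents are thus $(1+o(1))\varphi n\sqrt\xi/4$ when $\omega(\ln^4n)=\xi=o(n^2)$. We prove that this law ends near $\xi=n^2$. For polynomial $\xi\ge n^2\exp(\omega(\sqrt{\ln n}))$ and an initial angle $O(\xi^{-1/2})$, both exponents are $(1+o(1))\,n^2\ln^2(\xi/n^2)/(40\ln2)$, whatever $\varphi$ is.

*MSC:* 68W40; 90C56; 60F10

*Keywords:* Evolution strategy; Probabilistic analysis of runtime; Large deviations; Metastability

## 1. Introduction

Evolution strategies minimize a function on $\mathbb R^n$ by comparing its values at random points. The simplest one is the (1+1) ES with Rechenberg's $\frac15$-rule [12]. Its mutations have no preferred direction, so it is slow when the level sets are elongated.

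Jägersküpper [8] explained this slowness rigorously for
$$F_\xi(x):=\xi\,(x_1^2+\dots+x_{n/2}^2)+x_{n/2+1}^2+\dots+x_n^2 .$$
A suitably initialized run stays close to the gentlest descent for any polynomial number of steps, and it needs $\Theta(\xi n)$ steps to halve the function value. Both statements are proved up to a failure probability $\exp(-\Omega(n^\varepsilon))$.

Later work mostly treats a variant that adapts the mutation strength after every step. Auger and Hansen [2] proved that the normalized Markov chain is geometrically ergodic, without an explicit rate. Akimoto, Auger, and Glasmachers [1] found the order of the expected runtime on the sphere function. Morinaga, Fukuchi, Sakuma, and Akimoto [10,11] considered general quadratic forms in high dimension. With the smallest eigenvalue scaled to 1, their bounds on the convergence rate correspond to between $\Omega(n)$ and $O(\operatorname{tr}Q)$ steps per halving.

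These results describe typical runs. Elitist selection, however, does not forbid the search point to leave the gentlest descent. It may slide along its level set to a place where the landscape is steep, and then descend quickly. *How long does the trap found in [8] hold, and how likely is such a shortcut?* To our knowledge, this has not been asked. We determine both quantities, including the leading constant in the exponent, in two ranges of the condition number.

Below $n^2$, the answer is governed by $R=\operatorname{tr}Q^{1/2}$ (Theorems 8 and 10, which need $R=\omega(n\ln^2n)$; the latter also needs a diverging spectral gap). The same trace appears, for a different reason, in the complexity of an accelerated zeroth-order method of Yue, Yang, Fang, and Lin [13]. Above $n^2$, we treat $F_\xi$, where the answer is governed by the cost of making the $\frac15$-rule increase the mutation strength (Theorem 14). For example, take $F_\xi$ with $\xi=n^a$ and the initialization of [8]. The probability of halving the function value within $N$ steps, where $n\ln^2n\le N=o(\xi n)$, is
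$$\exp\Bigl(-\bigl(\tfrac{\pi}{16}+o(1)\bigr)n^{1+a/2}\Bigr)\ \text{ for }0<a<2,\qquad \exp\Bigl(-\bigl(\tfrac{(a-2)^2}{40\ln2}+o(1)\bigr)n^2\ln^2n\Bigr)\ \text{ for }a>2 .$$

A heuristic, which the proofs do not use, explains the first law. Brownian motion passes through a narrow region with probability roughly $\exp(-\int\sqrt{\lambda(y)}\,dy)$, where $\lambda(y)$ is the first Dirichlet eigenvalue of the cross-section at $y$. This principle goes back to Carleman; see [3,5] for sharp forms. For the ellipsoid $\{f\le1\}$ in high dimension, $\lambda(y)\approx R^2/(4(1-y^2))$, and the integral from $\cos\varphi$ to 1 is $\varphi R/2$.

The ES is not a killed Brownian motion, though. A rejected mutant costs it nothing, and it has far more than $R$ attempts. The main point of our analysis is that the $\frac15$-rule makes it pay for the rejections (Lemmas 3 and 4). The general tools are classical: exponential drift as in Hajek [7], change of measure, and the passage from excursion probabilities to exit times as in Freidlin and Wentzell [6].

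### 1.1. The algorithm

Let $c$ be the current search point and $s>0$ the scaling factor. A step consists of the following.

1. Draw $m\in\mathbb R^n$ with independent standard normal components, and let $c':=c+sm$.
2. If $f(c')\le f(c)$, the step is a *success* and $c'$ replaces $c$. Otherwise it is a *failure*.

As in [8], the steps are grouped into *phases* of $n$ steps, during which $s$ is fixed. After a phase with at least $h:=\lfloor n/5\rfloor+1$ successes, $s$ is doubled. After any other phase it is halved.

A *state* consists of $c$, $s$, the position in the phase, and the number of successes so far in the phase. The states form a Markov chain. We write $c_t$, $s_t$, and $f_t:=f(c_t)$ for the values after $t$ steps, and $y_t$ for the last coordinate of $c_t$. The relative scaling factor is $\sigma:=s/\sqrt{f(c)}$.

### 1.2. The function scenario

The algorithm commutes with rotations and uses only comparisons. Hence we may assume
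$$f(x)=\sum_{i=1}^n\xi_ix_i^2,\qquad \xi_1\ge\dots\ge\xi_n=1 .$$
Throughout, $\xi_1=\mathrm{poly}(n)$. We put $T:=\sum_i\xi_i$ and $R:=\sum_i\sqrt{\xi_i}$, so that $n\le R\le T$ and $R\le n\sqrt{\xi_1}$.

Let $z(x)$ be the projection of $x$ onto the eigenspace of the eigenvalue 1. The angle between $x$ and this eigenspace, in the inner product given by $Q$, is
$$\theta(x):=\arccos\bigl(|z(x)|/\sqrt{f(x)}\bigr).$$
Thus $\sin^2\theta(x)$ is the share of $f(x)$ that comes from the larger eigenvalues. The *escape time* is $\tau_\varphi:=\min\{t:\theta(c_t)\ge\varphi\}$.

A run has a *standard start* if $\theta(c_0)=o(1)$ and $\sigma_0=\Theta(1/T)$. For $F_\xi$, let $d_1$ and $d_2$ be the lengths of the first and the second half of $c$, so that $\tan\theta=\sqrt\xi\,d_1/d_2$. The initialization in [8, Theorem 9] is the standard start with $d_1/d_2=O(1/\xi)$.

Section 2 collects some tools. Section 3 treats general spectra with condition number $o(n^2)$, and Section 4 treats $F_\xi$ for larger $\xi$. Section 5 states some consequences and the cases left open.

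## 2. Preliminaries

All estimates are for $n$ large enough and are uniform over the starting states considered. The process commutes with joint scaling of $c$ and $s$, and with orthogonal maps of an eigenspace. So any state can be *normalized* such that $f_0=1$ and $y_0=\cos\theta(c_0)$. Note that always $y_t\le|z(c_t)|\le\sqrt{f_t}$.

We use three known inequalities.

- **Anti-concentration** [4, Theorem 8]. If $p\ne0$ is a polynomial of degree at most 2, then $\mathsf P\{|p(m)|\le a\}=O\bigl(\sqrt{a/\|p(m)\|_2}\bigr)$, with an absolute constant.
- **Chi-square tails** [9, Lemma 1]. For $\mu_i\ge0$ and $a>0$, we have $\mathsf P\{\sum_i\mu_i(m_i^2-1)\ge2|\mu|\sqrt a+2a\max_i\mu_i\}\le e^{-a}$.
- **Change of measure.** If $\tilde{\mathsf P}$ has relative entropy $D$ with respect to $\mathsf P$, then $\ln\mathsf P(A)\ge-(D+\ln2)/\tilde{\mathsf P}(A)$. This follows from the data-processing inequality applied to $1_A$.

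Next, let $W(x)=\sum_i\rho_ix_i^2$ with weights $\rho_i\ge0$ of sum $\rho$. If $\beta>0$ and $\beta\rho_is^2\le v$ for all $i$, a Gaussian integral gives
$$\begin{aligned}\ln\mathsf E\,e^{-\beta(W(x+sm)-W(x))/2}&=\frac12\sum_i\Bigl(\frac{\beta^2\rho_i^2s^2x_i^2}{1+\beta\rho_is^2}-\ln(1+\beta\rho_is^2)\Bigr)\\&\le\frac{\beta s^2}2\Bigl(\beta\sum_i\rho_i^2x_i^2-\bigl(1-\tfrac v2\bigr)\rho\Bigr).\end{aligned}\tag{1}$$

Call a state *small* if $s<|Qc|/(100T)$. Call it *ready* if it is not small and $\sigma\le n^7$. Since $f(c)\le|Qc|^2\le\xi_1f(c)$, every state with $\sigma<1/(100T)$ is small, and every small state has $\sigma<1$.

**Lemma 1.** *The success probability is at most $\min\{\frac12,1/\sigma\}$. In a small state it is at least $0.4$. For $S\ge2$, a step divides $\sqrt f$ by $S$ or more with probability at most $1/S$.*

**Proof.** A success means $2(Qc)^\top m+s\,m^\top Qm\le0$. This requires $(Qc)^\top m\le0$. It also requires the last coordinate of $c'$ to lie in an interval of length $2\sqrt{f(c)}$. The first claim follows.

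We have $(Qc)^\top m\le-|Qc|/10$ with probability at least $0.46$. In a small state, Markov's inequality gives $s\,m^\top Qm\le|Qc|/5$ with probability at least $0.95$. This proves the second claim.

For the third, $c^\top Qc'/f(c)$ is normal with mean 1, and by the Cauchy–Schwarz inequality it would have to lie in $[-1/S,1/S]$. At distance at least $\frac12$ from its mean, every normal density is below $\frac12$. □

In particular, suppose that $\sigma=\Omega(1/T)$ and $\sigma\le n^7$. Then $O(n\ln n)$ consecutive failures lead to the start of a phase with $\sigma=\Theta(1/T)$ and $c$ unchanged. We call this a *reset*. It has probability at least $e^{-O(n\ln n)}$.

The next lemma turns the probability of one attempt into a waiting time.

**Lemma 2.** *Let $\sigma_0=\Theta(1/T)$. Suppose that a set $G$ of states is visited within $n^2$ steps with probability at least $p$ from every ready state. Then, with probability at least $1-e^{-n^3}$, $G$ is visited in every subinterval of $[0,e^{n^3}]$ of length $n^{10}/p$.*

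**Proof.** Call a phase *faulty* if all its states are small and it ends with a halving. By Lemma 1 and Chernoff bounds, a phase is faulty with conditional probability $e^{-\Omega(n)}$.

We first show that $|\ln\sigma_t|\le n^4$ for all $t\le e^{n^3}$, except with probability $e^{-\Omega(n^4)}$. Suppose $\sigma_t<e^{-n^4}$, and consider the maximal interval ending at $t$ on which $\sigma<1/(100T)$. It begins with $\sigma=\Omega(1/T)$. Since $f$ never increases, it contains $j\ge n^4$ consecutive phases, at least half of them faulty. For a given first phase, this has probability at most $\sum_{j\ge n^4}2^je^{-\Omega(nj)}$.

For the other direction let $S:=e^{n^4/3}$. By Lemma 1, except with probability $O(e^{n^3}/S)$, no step with $\sigma\ge S$ succeeds and no step divides $\sqrt f$ by $S$ or more. Then a phase that starts with $\sigma\ge S$ halves $\sigma$, and any other phase leads to $\sigma\le2S^2$. So $\sigma\le2S^2\le e^{n^4}$ throughout.

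Next, from any state with $|\ln\sigma|\le n^4$, a ready state is reached within $n^6$ steps with probability $1-o(1)$. If $\sigma>n^7$, then with probability $1-O(n^{-6})$ all steps fail until $\sigma\le n^7$, and that state is ready. If the state is small, then with probability $1-o(1)$ the next $n^6$ steps contain no faulty phase and no step that divides $\sqrt f$ by $n^7/2$ or more. These states cannot all be small, since $\sigma$ would then exceed 1. The first one that is not small is ready.

Hence a block of $2n^6$ steps that begins with $|\ln\sigma|\le n^4$ visits $G$ with probability at least $p/2$. An interval of length $n^{10}/p$ contains at least $n^4/(3p)$ disjoint blocks. The probability that all of them begin in this way and miss $G$ is at most $e^{-n^4/6}$. A union bound over the intervals finishes the proof. □

## 3. Fitness landscapes with condition number below $n^2$

We begin with upper bounds on the probability that $y_t$ decreases quickly. Lemmas 3 and 4 hold for every spectrum and are used again in Section 4.

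### 3.1. Effect of a single step

Fix a constant $\varepsilon\in(0,\frac12]$. Let $0<E\le1$, and let $\rho_1,\dots,\rho_n$ be weights, not all zero, such that
$$\rho_n=0,\qquad 0\le\rho_i\le\min\{\sqrt{\xi_i},\ \varepsilon\sqrt E\,\xi_i\}.\tag{2}$$
Let $\rho$ be their sum, $\rho_{\max}$ their maximum, and $W$ as in (1). Put
$$\kappa:=\frac{\rho}{2\sqrt E},\qquad\beta:=\frac\rho{2E},\qquad\gamma(s):=\min\{1,\kappa s\},$$
$$\Psi(x):=-(1-\varepsilon)^2\kappa x_n-(1-\varepsilon)\frac\beta2W(x)+\varepsilon\kappa f(x).$$

Call a state *admissible* if $f(c)-y^2\le E$ and $s^2\le\varepsilon E/(\rho\rho_{\max})$, where $y$ is the last coordinate of $c$. Call it *creeping* if $sT\le M$ and $|Qc|\le M$, where $M$ is the constant of the next lemma.

The first two terms of $\Psi$ would suffice for a random walk without selection. The third term uses the fact that, in a state that is not creeping, a mutation rarely leaves $f$ almost unchanged. This lets us afford an additional reward $\gamma(s)$ for every success.

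**Lemma 3.** *There are constants $C$ and $M$, depending only on $\varepsilon$, with the following property. In an admissible state, let $I$ indicate a success, let $c''$ be the next search point, and let $\gamma=\gamma(s)$. Then*
$$\mathsf E\,e^{\Psi(c'')-\Psi(c)+\gamma I}\le\begin{cases}1+C\gamma&\text{always,}\\1+\gamma/15&\text{if the state is not creeping.}\end{cases}$$

**Proof.** Let $X:=-(1-\varepsilon)\kappa sm_n-\beta(W(c')-W(c))/2$ and $\Delta:=f(c)-f(c')$. The exponent is 0 on a failure, and it is $(1-\varepsilon)X+\gamma-\varepsilon\kappa\Delta$ on a success.

At $x=c$ we have $\sum_i\rho_i^2x_i^2\le E$ by (2). Moreover $\beta\rho_is^2\le\varepsilon/2$, $\beta^2E=\kappa^2$, and $\beta\rho=2\kappa^2$. So (1) gives
$$\ln\mathsf E\,e^X\le\frac{s^2\kappa^2}2\Bigl((1-\varepsilon)^2+1-2\bigl(1-\tfrac\varepsilon4\bigr)\Bigr)\le0 .$$

Let $Z:=\max\{0,\,e^{(1-\varepsilon)X+\gamma}-1\}$ and $p:=1/(1-\varepsilon)\le2$. We claim that $\|Z\|_p\le C\gamma$. If $\gamma=1$, this follows from $\mathsf E\,e^X\le1$. Otherwise $\gamma=\kappa s$. The variable $X$ is at most its part that is linear in $m$, and this part is centered normal with variance at most $s^2(\kappa^2+\beta^2E)=2\gamma^2$. By convexity, $Z\le\gamma e^{1+\sqrt2|Y|}$ for a standard normal $Y$. This proves the claim, and with it the first bound.

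For a constant $a$, let $A:=\{|\Delta|\le as/\varepsilon\}\cup\{Z>a\gamma\}$. On a success outside $A$, the exponential is at most $(1+a\gamma)e^{-a\gamma}\le1$. By Hölder's inequality, the expectation is therefore at most
$$1+\mathsf E[Z1_A]\le1+C\gamma\,\mathsf P(A)^\varepsilon .$$
Since $-\Delta=2s(Qc)^\top m+s^2m^\top Qm$, we have $\|\Delta\|_2^2\ge4s^2|Qc|^2+s^4T^2$. If the state is not creeping, this exceeds $M^2s^2$. Anti-concentration and Markov's inequality then give $\mathsf P(A)\le O(\sqrt{a/(\varepsilon M)})+C/a$. Choose first $a$ and then $M$ large enough. □

### 3.2. Behavior over many steps

A factor $1+\gamma/15$ per step is far too large to be ignored. But the $\frac15$-rule keeps $s$ large only if there are many successes, and the rewards for these successes cancel the factor.

**Lemma 4.** *Start in any state with $f_0\le1$. Let $\tau$ be a stopping time such that all states before $\tau$ are admissible and at most $N_0$ of them are creeping. Then*
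$$\mathsf E\Bigl[1_{\{\tau<\infty\}}\exp\bigl((1-\varepsilon)^2\kappa(y_0-y_\tau)-2\varepsilon\kappa(1-y_\tau^2)\bigr)\Bigr]\le\exp\bigl(O(n\ln n+\kappa N_0/T)\bigr).$$

**Proof.** Let $I_u$ indicate a success in the step from time $u$, and let $\Gamma_t:=\sum_{u<t}\gamma(s_u)(I_u-\frac1{15})$. Let $N_t$ count the creeping states before time $t$. In a creeping state $\gamma\le\kappa M/T$. So, by Lemma 3,
$$\exp\bigl(\Psi(c_t)-\Psi(c_0)+\Gamma_t-CM\kappa N_t/T\bigr),$$
stopped at $\tau$, is a supermartingale. By Fatou's lemma, its value at $\tau$ has expectation at most 1 on $\{\tau<\infty\}$.

By (2), $\beta W(c_\tau)\le\varepsilon\kappa(1-y_\tau^2)$. Also $f_0-f_\tau\le1-y_\tau^2$. Hence $\Psi(c_\tau)-\Psi(c_0)$ is at least the exponent in the statement. It remains to show that $\Gamma_\tau\ge-O(n\ln n)$ on every path with $0<\tau<\infty$.

The at most two incomplete phases contribute at least $-2n/15$. A complete halving phase with scaling factor $s$ contributes at least $-n\gamma(s)/15$. Match it with the latest earlier complete phase that doubled $s/2$ to $s$, if there is one. That phase contributes at least
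$$\Bigl(\frac n5-\frac n{15}\Bigr)\gamma(s/2)\ge\frac n{15}\gamma(s).$$
Between two halvings from $s$ there is a doubling to $s$. So the matching is injective, and the unmatched halving phases have distinct scaling factors of the form $2^{1-j}s_0$ with $j\ge0$. Admissibility gives $\kappa s_0\le\sqrt n$, whence $\sum_j\gamma(2^{1-j}s_0)=O(\ln n)$. Unmatched doubling phases contribute positive amounts. □

For the rest of Section 3 we assume
$$\xi_1=o(n^2)\qquad\text{and}\qquad R=\omega(n\ln^2n).\tag{3}$$
Let $q:=(n/\sqrt{\xi_1})^{1/2}$, which tends to infinity, and define $\bar\sigma$ by
$$\bar\sigma^2:=\frac q{nR}=\frac1{qR\sqrt{\xi_1}} .$$
The next two lemmas deal with scaling factors below and above this threshold.

**Lemma 5.** *Let $0<\varphi_0<\varphi<\pi/2$ and $\eta>0$ be constants, let $\bar s=O(\bar\sigma)$ and $N_0=o(T)$, and let the constant $\varepsilon$ be small enough. Start with $f_0\le1$ and $y_0\ge\cos\varphi_0$. Let $A$ be the event that $y_t\le\cos\varphi$ at some time $t$ before which $s\le\bar s$ throughout and at most $N_0$ states are creeping. Then $\mathsf P(A)\le\exp(-(\varphi-\varphi_0-\eta)R/2)$.*

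**Proof.** Choose a partition $\varphi_0<\varphi_1<\dots<\varphi_J=\varphi$, independent of $\varepsilon$ and $n$, such that
$$\sum_{j=1}^J\frac{\cos\varphi_{j-1}-\cos\varphi_j}{\sin\varphi_j}\ge\varphi-\varphi_0-\frac\eta2 .$$
Let $\rho_i:=\sqrt{\xi_i}$ if $\xi_i\ge(\varepsilon\sin\varphi_0)^{-2}$, and $\rho_i:=0$ otherwise. Then $\rho=R-O(n)$, and (2) holds for each $E_j:=\sin^2\varphi_j$. Put $\kappa_j:=\rho/(2\sin\varphi_j)$.

Let $t_0:=0$, and let $t_j$ be the first time with $y\le\cos\varphi_j$. Since $\bar s^2=o(1/(R\sqrt{\xi_1}))$, every state before $t_j$ with $s\le\bar s$ is admissible for $E_j$. Apply Lemma 4 from $t_{j-1}$ to $t_j$, stopping earlier if the bound $\bar s$ or the bound $N_0$ is violated. The strong Markov property yields
$$\mathsf E\Bigl[1_A\exp\Bigl((1-\varepsilon)^2\sum_{j=1}^J\kappa_j(y_{t_{j-1}}-y_{t_j})\Bigr)\Bigr]\le\exp\bigl(2\varepsilon J\kappa_1+o(R)\bigr).$$
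The $\kappa_j$ decrease, so the sum is increasing in $y_0$ and decreasing in each of $y_{t_1},\dots,y_{t_J}$. On $A$ it is therefore at least
$$\sum_j\kappa_j(\cos\varphi_{j-1}-\cos\varphi_j)\ge(\varphi-\varphi_0-\eta/2)\rho/2 .$$
The claim follows for $\varepsilon$ small enough. □

**Lemma 6.** *A phase that starts with $\sigma\ge\bar\sigma$ ends with a doubling with probability $e^{-\Omega(qR)}$.*

**Proof.** Normalize the state. We use (1) with $\rho_i=\sqrt{\xi_i}$ for all $i$ and with $\beta:=\bar\sigma^2R/(2s^2)\le R/2$. Then $\beta\rho_is^2\le1/(2q)\le\frac12$. For $f(x)\le1$, the right-hand side of (1) is thus at most $-\beta s^2R/8=-qR/(16n)$.

On $\{f\le1\}$ we have $0\le\beta W/2\le R/4$. Hence a random walk with increments $sm$ stays in this set for $h$ steps with probability at most $\exp(R/4-qR/80)$. There are at most $2^n$ choices for the positions of the first $h$ successes, and the mutations at these positions must form such a walk. □

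### 3.3. A way out

We now show that the constant in Lemma 5 is the right one. In the runs that we construct, every step succeeds. The search point slides along its level set while its stiff coordinates perform Ornstein–Uhlenbeck motions. The first coordinate absorbs the resulting fluctuations of $f$, so that no step is rejected.

**Lemma 7.** *Assume (3). Let $\varphi\in(0,\pi/2]$ and $\eta>0$ be constants, and start with $\sigma=\Omega(1/T)$ and $\sigma\le n^7$. With probability at least $\exp(-(\varphi+\eta)R/2)$, the following happens within $O(n\ln n)$ steps.*

- *If $\varphi<\pi/2$, a point with $\theta\ge\varphi$ is visited, and $f$ falls to at most $f_0\cos^2\varphi$.*
- *If $\varphi=\pi/2$ and $y_0\ge0$, the last coordinate becomes negative.*

**Proof.** A reset has probability $e^{-o(R)}$. So we may assume that a phase starts at time 0 in a point $x$ with $f(x)=1$ and $x_1\ge0$, and that $s_0=\Theta(1/T)$.

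Let $s_j:=2^{\lfloor j/n\rfloor}s_0$, and let $\mathsf P$ be the law of the random walk from $x$ with independent increments $s_jm$. As long as $f$ decreases along this walk, the ES follows it. We will define a law $\tilde{\mathsf P}$ under which this happens, together with the claimed events, with probability $1-o(1)$. Its relative entropy will be at most $(\varphi/2+O(\varepsilon))R$, where $\varepsilon$ is an arbitrarily small constant. Change of measure then proves the lemma.

*The schedule.* Define $\vartheta(u)$ by $u=\vartheta-\sin\vartheta\cos\vartheta$, so that $du=2\sin^2\vartheta\,d\vartheta$. Define $U$ by $\vartheta(U)=\varphi+2\varepsilon$, and let $\Lambda:=\ln^2n$. On $[0,U]$ put
$$g(u):=\min\{\Lambda u,\ \sin^2\vartheta(u)\},\qquad\zeta(u):=\pm\sqrt{1-g(u)},$$
where $\zeta$ has the sign of $\cos\vartheta(u)$. After $U$, let $\zeta$ be constant. Let $g$ fall linearly to $\varepsilon^2$ on $[U,U+\varepsilon^3]$ and then stay constant.

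The function $\zeta^2+g$ is non-increasing. The derivative of $\sin^2\vartheta(u)$ is $\cot\vartheta(u)$, so $g$ is concave on $[0,U]$ and $\Lambda$-Lipschitz everywhere. Since $\sin^2\vartheta(u)=\Theta(u^{2/3})$, the initial linear piece of $g$ has length $O(\Lambda^{-3})$.

Let $u_j:=R(s_0^2+\dots+s_{j-1}^2)$, and let $J$ be the first index with $u_J\ge U+\varepsilon^3$. Then $J=O(n\ln n)$. For $j<J$ we have $u_{j+1}-u_j=O(1/n)$, and $u_{j+1}\le2u_j$ if $j\ge1$. Write $g_j$ and $\zeta_j$ for the values at $u_j$. Then $g_{j+1}/g_j\in[\frac12,2]$ for $1\le j<J$, and $\ln g$ has total variation $O(\ln n)$ on $[u_1,u_J]$. Furthermore,
$$\int_0^{u_J}\frac{\zeta'(u)^2}2\,du+\int_{u_1}^{u_J}\frac{du}{8g(u)}\le\frac\varphi2+O(\varepsilon).\tag{4}$$
Indeed, where $g=\sin^2\vartheta$, both integrands equal $1/(8\sin^2\vartheta)$, and together they give $d\vartheta/2$. The initial linear piece contributes $O(\ln n/\Lambda)=o(1)$. The part after $U$ contributes $O(\varepsilon)$.

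*The law $\tilde{\mathsf P}$.* Let $\mathbf e_i$ denote the unit vectors, and let $x^\circ:=x-x_1\mathbf e_1$. Let $V$ be a subspace of codimension 4 that is orthogonal to $\mathbf e_1$, $\mathbf e_n$, $x^\circ$, and $Qx^\circ$. Choose orthonormal coordinates on $V$ in which $f(w)=\sum_i\lambda_iw_i^2$. By interlacing, we may take $\lambda_i\le\xi_i$. Put
$$v_i(t):=\frac{(1-\varepsilon)\,g(Rt)}{R(\sqrt{\lambda_i}+\Lambda)},\qquad\text{so that }|\dot v_i|\le1 .$$

Define a process $w$ in $V$ with independent coordinates as follows. Let $w_i(0)=0$, let $w_i(s_0^2)$ be centered normal with variance $v_i(s_0^2)$, and for $t\ge s_0^2$ let
$$dw_i=-\frac{1-\dot v_i}{2v_i}\,w_i\,dt+dB_i,$$
where $B_i$ is a standard Brownian motion. Then $w_i(t)$ is centered normal with variance $v_i(t)$. Write $w^{(j)}:=w(u_j/R)$.

Let $\delta=1/\mathrm{poly}(n)$ be so small that $\delta\le s_0^2$, $6\sqrt{\xi_1}\,\delta<1$, and $J\delta\le\varepsilon g_j/4$ for $1\le j\le J$. Define
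$$b_j:=\max\{g_j-f(w^{(j)}),\ \varepsilon g_j/2\}-j\delta,\qquad p_j:=\zeta_jx^\circ+\sqrt{\zeta_j^2x_1^2+b_j/\xi_1}\;\mathbf e_1\in V^\perp .$$
Then $p_0=x$ and $\varepsilon g_j/4\le b_j\le g_j$. Let $r_1,\dots,r_J$ be independent of each other and of $w$. Each is uniform on the half of the ball of radius $\delta^2$ in $V^\perp$ on which the last coordinate is negative. We let $\tilde{\mathsf P}$ be the law of
$$c_j:=p_j+w^{(j)}+r_j,\qquad1\le j\le J .$$

*Typical paths under $\tilde{\mathsf P}$.* The variable $f(w^{(j)})/g_j$ is a weighted sum of squares of independent standard normal variables. The weights add up to at most $1-\varepsilon$, and by (3) each is at most $\sqrt{\xi_1}/R=o(\ln^{-2}n)$. By the chi-square bound, with probability $1-o(1)$ we have $f(w^{(j)})\le(1-\varepsilon/2)g_j$ for all $j\le J$.

The vectors $x^\circ$, $\mathbf e_1$, and $w^{(j)}$ are $Q$-orthogonal. So on this event
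$$f(p_j+w^{(j)})=\zeta_j^2+b_j+f(w^{(j)})=\zeta_j^2+g_j-j\delta .$$
Adding $r_j$ changes $f$ by at most $3\sqrt{\xi_1}\,\delta^2<\delta/2$. Hence $f(c_j)$ is strictly decreasing.

Let $\varphi<\pi/2$. At the last index $j$ with $u_j\le U$, we have $f(c_j)=1-o(1)$ and $|z(c_j)|\le\cos(\varphi+2\varepsilon)+|w^{(j)}|+o(1)$. Since $\mathsf E|w^{(j)}|^2\le n/R=o(1)$, we get $\theta(c_j)\ge\varphi$ with probability $1-o(1)$. Also $f(c_J)\le\cos^2(\varphi+2\varepsilon)+\varepsilon^2\le\cos^2\varphi$. If $\varphi=\pi/2$ and $x_n\ge0$, the last coordinate of $c_J$ is smaller than $\zeta_Jx_n\le0$.

*Relative entropy in $V$.* Under $\mathsf P$, the component in $V$ is a Brownian motion observed at the times $u_j/R$. The first step contributes $O(n\ln n)$. By Girsanov's theorem and data processing, the other steps contribute at most
$$\sum_i\int_{u_1/R}^{u_J/R}\frac{(1-\dot v_i)^2}{8v_i}\,dt\le\sum_i\int_{u_1/R}^{u_J/R}\frac{1+3|\dot v_i|}{8v_i}\,dt\le\frac{R+n\Lambda}{1-\varepsilon}\int_{u_1}^{u_J}\frac{du}{8g}+O(n\ln n).\tag{5}$$

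*Relative entropy in $V^\perp$.* Under $\mathsf P$ the two components are independent. Conditionally on $w$, we compare uniform densities with normal densities in dimension 4. This gives a contribution of at most
$$\sum_{j<J}\frac{\mathsf E|p_{j+1}-p_j|^2}{2s_j^2}+O(J\ln n),$$
and $J\ln n=o(R)$. By the triangle inequality in the plane and $|x|\le1$,
$$|p_{j+1}-p_j|^2\le(\zeta_{j+1}-\zeta_j)^2+\bigl(\sqrt{b_{j+1}}-\sqrt{b_j}\bigr)^2/\xi_1 .$$
By the Cauchy–Schwarz inequality, the first terms contribute at most $R\int\zeta'^2/2\,du$. In view of (4), (5), and $n\Lambda=o(R)$, it remains to show that
$$\sum_{j<J}\frac{\mathsf E(\sqrt{b_{j+1}}-\sqrt{b_j})^2}{\xi_1s_j^2}=o(R).\tag{6}$$

The term with $j=0$ is at most $g_1/(\xi_1s_0^2)\le\Lambda R/\xi_1$. Let $j\ge1$, and let $Y,Y'$ be the $i$th coordinates of $w^{(j)},w^{(j+1)}$, with variances $v,v'$. Then $Y'$ is $aY$ plus independent noise of variance at most $s_j^2$, for some $a\in(0,1]$. So $\mathsf E[YY']\ge a^2v\ge v'-s_j^2$, and hence $\mathsf E(Y'-Y)^2\le3s_j^2$. Since the variables are jointly normal,
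$$\operatorname{Var}(Y'^2-Y^2)\le3\,\mathsf E(Y'-Y)^2\,\mathsf E(Y'+Y)^2\le18s_j^2(v+v').$$
Thus $f(w^{(j+1)})-f(w^{(j)})$ has variance $O(s_j^2\xi_1g_j)$. Its mean is at most $|g_{j+1}-g_j|\le\Lambda Rs_j^2$ in absolute value. It follows that
$$\mathsf E\bigl(\sqrt{b_{j+1}}-\sqrt{b_j}\bigr)^2\le\frac{4\,\mathsf E(b_{j+1}-b_j)^2}{\varepsilon g_j}=O\Bigl(s_j^2\xi_1+\Lambda Rs_j^2\,\frac{|g_{j+1}-g_j|}{g_j}\Bigr).$$
So the sum in (6) is $O(J+\Lambda R\ln n/\xi_1)$. This is $o(R)$, because $\xi_1\ge(R/n)^2=\omega(\ln^4n)$. □

### 3.4. Shortcuts and escape times

The two bounds match. This gives the probability of a shortcut, with no assumption on gaps in the spectrum.

**Theorem 8.** *Assume (3) and a standard start. Let $\varphi\in(0,\pi/2)$ be constant and $n\ln^2n\le N=o(T)$. Then*
$$\mathsf P\{f_N\le f_0\cos^2\varphi\}=\exp\bigl(-(\varphi/2+o(1))R\bigr).$$

**Proof.** Lemma 7 gives the lower bound. For the upper bound, normalize the initial state, and note that $s_0\le\bar\sigma$ because $\bar\sigma^2\ge q/T^2$. By Lemma 6, except with probability $Ne^{-\Omega(qR)}$, no phase within the first $N$ steps doubles a scaling factor $s\ge\bar\sigma$. Then $s\le2\bar\sigma$ throughout. As $f_N\le\cos^2\varphi$ implies $y_N\le\cos\varphi$, Lemma 5 applies with $N_0=N$ and with arbitrarily small $\varphi_0$ and $\eta$. □

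Over exponentially many steps, $|z|$ shrinks by ordinary progress as well. To separate an escape from this progress, we look back to the last time at which the angle was small.

**Definition 9.** A *$(\varphi_0,\varphi,\hat\sigma,L)$-climb* starts at time $u$ if $\theta(c_u)\le\varphi_0$ and there is a time $t>u$ such that

- $|z(c_t)|\le\sqrt{f_u}\cos\varphi$,
- $\sigma\le\hat\sigma$ throughout $[u,t)$, and
- $\theta\le\varphi_0$ at no more than $L+1$ times in $[u,t)$.

Let $\varphi_0<\varphi$. Suppose that $\theta(c_{t_0})\le\varphi_0$, that no such climb starts in $[t_0,t]$, and that $\sigma\le\hat\sigma$ throughout $[t_0,t)$. Then
$$|z(c_t)|>\sqrt{f_{t'}}\,\cos\varphi\qquad\text{for }\max\{t_0,t-L\}\le t'\le t .\tag{7}$$
Otherwise a climb would start at the last time $u\le t'$ with $\theta(c_u)\le\varphi_0$. For $t'=t$, inequality (7) says that $\theta(c_t)<\varphi$. For smaller $t'$ it limits the speed at which $f$ decreases.

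**Theorem 10.** *Assume (3) and a standard start, and let the smallest eigenvalue $\xi_*$ other than 1 tend to infinity. Let $\varphi\in(0,\pi/2)$ and $\eta>0$ be constants. Then, with probability $1-e^{-\Omega(R)}$,*
$$e^{(\varphi/2-\eta)R}\le\tau_\varphi\le e^{(\varphi/2+\eta)R}.$$
*If the eigenvalue 1 is simple, the first time at which $y_t$ changes its sign satisfies the same bounds with $\varphi=\pi/2$.*

**Proof.** We may assume $y_0>0$ and that $\eta$ is small. The upper bounds follow from Lemmas 2 and 7, with $G=\{\theta\ge\varphi\}$ and $G=\{y<0\}$, respectively.

For the lower bound on $\tau_\varphi$, let $\varphi_0:=\eta/2$, and let $\nu$ be a positive integer with $2^{-\nu}\le\cos\varphi$. Consider $(\varphi_0,\varphi,2^{\nu+3}\bar\sigma,\nu n)$-climbs, and normalize the state at a possible starting time. As long as $y>\cos\varphi$, a state with $\theta>\varphi_0$ is not creeping, because
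$$|Qc|^2\ge\xi_*\,|z(c)|^2\tan^2\theta(c)\ge\xi_*\cos^2\varphi\,\tan^2\varphi_0\to\infty .$$
By Lemma 5 with $N_0=\nu n+1$, a climb starts at a given time with probability at most $e^{-(\varphi-\eta)R/2}$. Together with Lemma 6, this shows the following, with probability $1-e^{-\Omega(R)}$. Up to time $e^{(\varphi/2-\eta)R}$, no climb starts, and no phase that starts with $\sigma\ge\bar\sigma$ ends with a doubling.

On this event we prove by induction that $\sigma_t\le2^{\nu+3}\bar\sigma$. Assume that this holds before time $t$. By (7), up to time $t$ the value $\sqrt f$ is divided by at most $2^\nu$ in any $\nu n$ steps. Let $u$ be the start of the last doubling phase completed by time $t$, or $u=0$ if there is none. Then $\sigma_u\le\bar\sigma$. If $j$ halvings have occurred since $u$, then $s_t\le2^{1-j}s_u$ and $t-u\le(j+2)n$. Hence $\sqrt{f_t}\ge2^{-(j+2+\nu)}\sqrt{f_u}$, which completes the induction.

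Now (7) gives $\theta(c_t)<\varphi$ for all $t\le e^{(\varphi/2-\eta)R}$.

If the eigenvalue 1 is simple, the same argument applies with $|z|$ replaced by the signed coordinate $y$, also in the definition of $\theta$. It gives $y_t>0$ up to time $e^{(\varphi/2-\eta)R}$, and $\varphi$ may be taken arbitrarily close to $\pi/2$. □

## 4. Fitness landscapes with condition number beyond $n^2$

Lemma 6 needs $q\to\infty$. For larger condition numbers it is cheaper to drive $s$ beyond the width of the ellipsoid, and then to hit the ellipsoid $h$ times per phase by chance. In this section $f=F_\xi$ and $k:=n/2$, so that $T=\Theta(\xi n)$. We assume
$$\xi=\mathrm{poly}(n)\qquad\text{and}\qquad\xi\ge n^2\exp\bigl(\omega(\sqrt{\ln n})\bigr).\tag{8}$$
Let
$$B:=\frac{n^2\ln^2(\xi/n^2)}{40\ln2}=(1+o(1))\,\frac{hk}{4\ln2}\ln^2(\xi/n^2).$$
Then $B=\omega(n^2\ln n)$ and $B=O(n^2\ln^2n)$.

We start with the way out. It uses the projection onto the $(d_1,d_2)$-plane from [8]. Write $\ell:=s\sqrt n$.

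**Lemma 11.** *Let $x\in\mathbb R^k$, let $r>0$ with $\bigl||x|-r\bigr|\le2\ell$, and let $0<a\le\ell$. For a standard normal vector $m\in\mathbb R^k$,*
$$\mathsf P\{r\le|x+sm|\le r+a\}\ge e^{-O(n)}\,\frac a\ell\,\min\{1,r/\ell\}^k .$$

**Proof.** Take the points of the shell whose direction is within the angle $\arcsin\min\{1,\ell/r\}$ of the direction of $x$ (any direction if $x=0$). They are within distance $5\ell$ of $x$, so the density there is at least $s^{-k}e^{-O(n)}$. Their volume is at least $a$ times that of a $(k-1)$-dimensional ball of radius $\min\{r,\ell\}$. This is at least $a\,e^{-O(n)}(\min\{r,\ell\}/\sqrt n)^{k-1}$. □

**Lemma 12.** *Assume (8), let $\varphi\in(0,\pi/2)$ be constant, and start with $\sigma=\Omega(1/T)$ and $\sigma\le n^7$. With probability at least $e^{-(1+o(1))B}$, a point with $\theta\ge\varphi$ is visited within $O(n\ln n)$ steps. If $\theta(c_0)=o(1)$, the same holds for a point with $f\le f_0\cos^2\varphi$.*

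**Proof.** After a reset we may assume that a phase starts, that $f_0=1$, that $s=\Theta(1/T)$, and that $\theta(c_0)<\varphi$. Fix $\varphi'\in(\varphi,\pi/2)$ and a sufficiently small $\delta=1/\mathrm{poly}(n)$.

Let $P_0$ be the initial pair $(d_1,d_2)$, which lies on the ellipse $\xi d_1^2+d_2^2=1$. In each phase we demand $h$ *moves*, followed by $n-h$ failures. For the $j$th move, let $P_j$ lie on the ellipse at arc length $\ell$ from $P_{j-1}$, in the direction of increasing $\theta$. We demand that both coordinates of the projected mutant exceed those of $(1-j\delta)P_j$ by amounts in $[0,\delta^2]$. Such a move is a success, so $\ell$ doubles from phase to phase. We stop as soon as $P_j$ has an angle of at least $\varphi'$.

A quarter of the ellipse has length at most 2. So there are $O(\ln n)$ phases, and $\ell=O(1/n)$ throughout. In particular, $d_2=\Omega(1)$ at every $P_j$.

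The arc from the vertex $(0,1)$ to $(d_1,d_2)$ has length at most $d_1+1-d_2\le d_1+\xi d_1^2$. At $P_j$, this length is at least $\ell$ in the first phase, where $\xi\ell=O(1)$. In later phases it is at least $h\ell/2$. In both cases,
$$d_1/\ell=\Omega\bigl(\min\{1,\sqrt{n/(\xi\ell)}\}\bigr).$$
Apply Lemma 11 to the two independent halves of the mutation. A move then has probability at least $e^{-O(n)}\min\{1,n/(\xi\ell)\}^{k/2}$. Each failure has probability at least $\frac12$. Counting the phases backwards, the negative logarithm of the total probability is at most
$$\frac{hk}2\sum_{i\ge0}\max\bigl\{0,\ \ln(\xi/n^2)-i\ln2+O(1)\bigr\}+O(n^2\ln n)=(1+o(1))B .$$

If $\theta(c_0)=o(1)$, the moves cover an arc of length $\Omega(1)$. So at the end $\ell=\Omega(1/n)$, whereas $d_1\le\xi^{-1/2}=o(1/n)$. By Lemma 11, with probability $e^{-O(n\ln n)}$ one more step leads to $d_1\le2\delta$ and changes $d_2$ by at most $\delta$. Then $f\le\cos^2\varphi'+o(1)\le\cos^2\varphi$. □

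For the converse we show that the angle cannot run ahead of the scaling factor. Put
$$K:=n^{3/2}\ln^3n,\qquad H_0:=n^2\ln^6n/\xi .$$
From now on, "creeping" refers to $\varepsilon=1/20$.

**Lemma 13.** *Let $H_0\le H<\frac12$ and $N_0=o(TH)$. Start with $f_0=1$ and $y_0\ge\sqrt{1-H}$. Consider the event that $y_t\le\sqrt{1-2H}$ at some time $t$ before which $s\le H/K$ throughout and at most $N_0$ states are creeping. Its probability is $\exp(-\Omega(n^2\ln^3n))$.*

**Proof.** Let $E:=2H$. Let $\rho_i:=\varepsilon n\ln^3n/\sqrt E$ for $i\le k$, and $\rho_i:=0$ otherwise. Then (2) holds because $E\ge H_0$. Moreover,
$$\kappa=\frac{\varepsilon n^2\ln^3n}{8H},\qquad\frac{\varepsilon E}{\rho\rho_{\max}}=\frac{2E^2}{\varepsilon K^2}\ge\frac{H^2}{K^2}.$$
So Lemma 4 applies to the first time $\tau$ at which $y\le\sqrt{1-2H}$ or one of the two side conditions is violated.

On the event in question, $d:=y_0-y_\tau\ge H/2$, and $1-y_\tau^2\le H+2d\le4d$. The exponent on the left-hand side of Lemma 4 is then at least $((1-\varepsilon)^2-8\varepsilon)\kappa d\ge\kappa H/4$. The right-hand side is $e^{o(\kappa H)}$. □

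**Theorem 14.** *Let $f=F_\xi$, where $\xi$ satisfies (8). Assume that initially $\sigma_0=\Theta(1/(\xi n))$ and $d_1/d_2=O(1/\xi)$. Let $\varphi\in(0,\pi/2)$ and $\eta>0$ be constants. Then, for $n\ln^2n\le N=o(\xi n)$,*
$$\mathsf P\{f_N\le f_0\cos^2\varphi\}=e^{-(1+o(1))B}.$$
*Moreover, $e^{(1-\eta)B}\le\tau_\varphi\le e^{(1+\eta)B}$ with probability $1-e^{-\Omega(B)}$.*

**Proof.** Lemma 12 gives the lower bound on the probability. Together with Lemma 2, it gives the upper bound on $\tau_\varphi$. For the other two bounds, we show that $\sigma$ has to pass through a sequence of levels, each at a price.

Let $\alpha:=2+6/\ln n$ and $H_j:=\alpha^jH_0$. Let $J$ be the largest index with $H_J\le1/\ln n$. By (8), $J=(1+o(1))\log_2(\xi/n^2)$.

*Returns to the lowest level.* A *base state* is the start of a phase with $\sin^2\theta\le H_0$ and $K\sigma\le H_0$. The initial state is one. Let $G$ consist of the base states and the states with $\theta\ge\pi/4$.

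Consider a normalized ready state with $\theta<\pi/4$. Readiness implies $s\ge d_1/(100n)$. So, for a sufficiently small $\delta=1/\mathrm{poly}(n)$, the mutant falls within distance $\delta$ of $z(c)$ with probability $e^{-O(n^2)}$. If $\sin^2\theta>H_0$, this step is a success, and it leads to $\sin^2\theta\le H_0$ and $f\ge\frac13$. Once $\sin^2\theta\le H_0$, a further $O(n\ln n)$ failures lead to a base state. Hence Lemma 2 applies with intervals of length $D=e^{O(n^2)}$.

*Climbs.* For $1\le j\le J+1$, consider the climbs with the parameters
$$\bigl(\arcsin\sqrt{H_0},\ \arcsin\sqrt{2H_j},\ H_j/K,\ n\bigr).$$
A state with $f\ge\frac12$ and $\sin^2\theta>H_0$ is not creeping, because $|Qc|^2\ge\xi H_0/2\to\infty$. So Lemma 13 applies to each of these climbs, with $N_0=n+1$.

Let $\mathcal E$ be the event that none of them starts in $[0,e^B]$, and that $G$ is visited in every subinterval of length $D$. Then $\mathsf P(\mathcal E)\ge1-e^{-\omega(B)}$.

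Assume $\mathcal E$, and let $0\le j\le J$ and $t_0\le t\le e^B$. Suppose that the state at $t_0$ is a base state, and that $K\sigma\le H_j$ at all starts of phases in $[t_0,t)$. Then
$$K\sigma\le H_{j+1}\ \text{ on }[t_0,t),\qquad|z(c_t)|^2>(1-2H_{j+1})f_{t'}\ \text{ for }\max\{t_0,t-n\}\le t'\le t.\tag{9}$$
This follows by induction on $t$. The second assertion for earlier times shows that, within a phase, $\sigma$ grows by a factor of at most $(1-2H_{j+1})^{-1/2}\le\alpha$. This gives the first assertion, and (7) then gives the second.

*Passing through the levels.* Let $t^*$ be the first start of a phase with $K\sigma>H_J$. Suppose that $\mathcal E$ holds and $t^*\le e^B$. By (9) with $t_0=0$ and $j=J$, we have $\theta=o(1)$ up to time $t^*$. So a base state occurs at some time $t_0\in[t^*-D,t^*)$. Also by (9), up to time $t^*$ a halving phase decreases $\sigma$, and a doubling phase multiplies it by at most $2(1-2H_{J+1})^{-1/2}\le\alpha$.

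For $1\le j\le J$, consider the first phase from $t_0$ on after which $K\sigma>H_j$. Let $f^*$ be the function value at its start. This phase has three properties:

1. It starts with $H_{j-1}<K\sigma\le H_j$.
2. It contains at least $h$ successes.
3. By (9), all mutants accepted in it satisfy $\xi d_1^2\le2H_{j+1}f^*$.

The $J$ phases obtained in this way are distinct, and they occur in the order of $j$.

Multiplying the maximal density by the volume shows that a mutant has $d_1\le r$ with probability at most $(er^2/(ks^2))^{k/2}$. So, conditionally on the past, a given phase has the three properties with probability at most
$$2^n\Bigl(\frac{2eH_{j+1}K^2}{\xi kH_{j-1}^2}\Bigr)^{hk/2}=2^n\bigl(4e\,\alpha^{3-j}\bigr)^{hk/2}.$$
Take a union bound over $t_0$ and over the positions of the $J$ phases. For $1\le N\le e^B$, we obtain
$$\mathsf P\bigl(\mathcal E\cap\{t^*\le N\}\bigr)\le N(D+1)^J\exp\Bigl(-\frac{hk}4J^2\ln\alpha+O(n^2J)\Bigr)\le Ne^{-(1-o(1))B}.\tag{10}$$

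*The two bounds.* On $\mathcal E\cap\{t^*>N\}$, (9) gives $\theta=o(1)$ up to time $N$. So (10) with $N=\lfloor e^{(1-\eta)B}\rfloor$ proves the lower bound on $\tau_\varphi$.

On the same event, $s\le\sqrt{f_0}\,H_{J+1}/K$ before time $N$. For $N=o(\xi n)$, apply Lemma 13 with $2H=\sin^2\varphi$ and $N_0=N$. It shows that this event and $f_N\le f_0\cos^2\varphi$ occur together with probability $e^{-\omega(B)}$. Adding (10) and $1-\mathsf P(\mathcal E)$ finishes the proof. □

## 5. Conclusion

The trap at the gentlest descent has a definite depth. Under (3), the depth depends on the spectrum, to leading order, only through $R=\operatorname{tr}Q^{1/2}$. For $F_\xi$ under (8), it is only logarithmic in $\xi$ and no longer depends on the angle to be reached.

We note two consequences, for any constant $\eta>0$. First, independent runs help only in exponential numbers. In the setting of Theorem 8, with high probability none of $e^{(\pi/8-\eta)R}$ runs halves $f$ within a given $N=o(\operatorname{tr}Q)$ steps. Among $e^{(\pi/8+\eta)R}$ runs, with high probability one does so within $n\ln^2n$ steps.

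Second, the ES remembers from which side it approaches the optimum. In the setting of Theorem 10 with a simple smallest eigenvalue, start one run at $c_0$ and one at $-c_0$. The two laws of $c_t/s_t$ stay at total variation distance $1-o(1)$ for $e^{(\pi/4-\eta)R}$ steps. So the normalized chain mixes exponentially slowly.

Some cases remain open. For $F_\xi$, our theorems do not cover $\xi=O(\ln^4n)$, nor the transition window between $\Theta(n^2)$ and $n^2e^{O(\sqrt{\ln n})}$. Beyond this window we have treated no other spectra. Theorem 10 needs a diverging spectral gap, although we expect a constant gap to suffice. Finally, we have not analyzed the variant of the $\frac15$-rule that changes the scaling factor after every step.
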